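# Exact Moves for Intersection-over-Union Decisions: Two Classes versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal beliefs can be turned into a segmentation by maximizing a sum of ratios, one per class, that approximates the expected intersection-over-union (IoU) score. Nowozin optimizes this objective two classes at a time. Each such swap move is relaxed and rounded, and its quadratic cost confines it to small blocks of pixels. We ask whether this cost is necessary, and find that the answer changes between two and three classes. The best integral swap move on $M$ pixels can be computed in $O(M^{4/3}\log^3 M)$ arithmetic operations by following levels in an arrangement of lines. For three classes and $n$ pixels, no exact algorithm runs in time $O(n^{2-\delta})$ unless the Strong Exponential Time Hypothesis fails. The third class matters in the worst case: with $K\ge3$ classes, exact swap moves started from the MAP labeling can stop almost $(K-2)/(2K)$ below the optimum, at a labeling that a three-class move improves.

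## 1. Introduction

Segmentation models report a distribution over labels at each pixel, while benchmarks score one labeling by its IoU averaged over classes. Getting from the first to the second is an optimization problem in which all pixels interact. For conditionally independent beliefs, Nowozin [14] justified replacing the expected IoU of each class by a ratio of expectations. All our results concern the resulting objective.

To maximize it, [14] adapts the swap moves of Boykov, Veksler and Zabih [2]: choose two classes and redistribute their pixels. The move is relaxed to continuous variables, solved by a parametric simplex method [13], and rounded. The reported running time is quadratic, so the experiments use blocks of 2000 pixels in data sets of several million.

One might blame this cost on the solver, or on the presence of more than one ratio. We therefore ask: *how many classes can be optimized together, exactly, in subquadratic time?* Under the Strong Exponential Time Hypothesis (SETH), the answer is two.

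### 1.1. Prior Work

Tarlow and Adams [20] optimize the same objective by changing one pixel at a time, and Schultheis et al. [18] use coordinate ascent for related multilabel utilities. Dai and Li [4] solve binary segmentation by ranking pixels. Its fast successors [21, 22] treat each class separately and resolve overlaps greedily. A single ranking does not suffice for a swap move, because the two beliefs of a pixel need not sum to one.

General 0-1 problems with two ratios are NP-hard [17]. The IoU objective is more special, since it is convex once the number of pixels in each class is fixed. Polynomial solvability for a fixed number of classes therefore follows from the shaped partition algorithm of Hwang, Onn and Rothblum [11]. For a swap move, this reasoning leads to enumerating the $O(M^2)$ ways of cutting $M$ planar points by a line. We know of no earlier subquadratic exact method, and of no quadratic lower bound for three classes.

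Several of our tools are borrowed. Our parametrization is related to the quadratic transform of Shen and Yu [19], and we analyze it in Dinkelbach's subtractive form [6]. The link between parametric selection at a *fixed* cardinality and levels of lines is classical [9]. The new step is to control a cardinality that is itself being optimized. The lower bound splits the variables of a formula into halves, as in Williams [23], and uses Chinese remaindering, which Chen [3] also used for SETH-based hardness. We reduce from satisfiability because the usual source of quadratic barriers in the plane, the 3SUM hypothesis, has been refuted [1].

**Contributions.** 1. We give a deterministic exact swap algorithm, Algorithm 1, that uses $O(M^{4/3}\log^3M)$ operations (Theorem 7). 2. We show that exact swap moves can stop far from the optimum (Proposition 8). 3. We prove that, under SETH, three classes require time $n^{2-o(1)}$ (Theorem 9).

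## 2. Problem and Geometric Background

Let $\mathcal V$ be a set of $n$ pixels with beliefs $p_i(k)$ over $K$ classes. We assume that $P_k=\sum_i p_i(k)$ is positive for every class, so that all scores are defined. For a labeling $y$, let the *volume* $m_k$ be the number of pixels labeled $k$, and put

$$S_k=\sum_{i:\,y_i=k}p_i(k),\qquad N_k=P_k+m_k,\qquad T_k=N_k-S_k .$$

Here $S_k$ is the expected intersection and $T_k$ the expected union.

**Problem 1** (IoU Decision; Problem 6 of [14])**.** Find a labeling that maximizes $U(y)=\frac1K\sum_{k}S_k/T_k$.

Since $0\le S_k\le\min(P_k,m_k)$, we have

$$S_k/T_k=N_k/T_k-1,\qquad N_k/2\le T_k\le N_k. \tag{1}$$

**Problem 2** (Swap Move; Problem 7 of [14])**.** Given a labeling, two classes, and a set $\mathcal W$ of $M$ pixels that currently belong to these classes, maximize $U$ over all assignments of $\mathcal W$ to the two classes. Labels outside $\mathcal W$ stay fixed.

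A *three-class move* is defined in the same way. Problem 1 with $K=3$ is a special case of it.

### 2.1. Levels of Lines

**Definition 3.** Consider at most $N$ nonvertical lines in general position. For an integer $j$, count the crossing points that have exactly $j$ lines strictly below them. Let $L(N)$ be the largest possible count, over all such arrangements and all $j$.

Dey [5] proved that $L(N)=O(N^{4/3})$. A recent preprint [15] bounds the number of halving pairs of $N$ planar points in general position by $O(N^{4/3-\varepsilon})$ for an absolute $\varepsilon>0$. The same bound follows for $L$, by padding with distant lines and dualizing. It is conjectured that $L(N)=N^{1+o(1)}$ [10].

## 3. Method

Call the two classes 1 and 2, and write $p_i=p_i(1)$ and $q_i=p_i(2)$. A solution of Problem 2 is the set $A\subseteq\mathcal W$ that receives label 1. With $m=|A|$,

$$N_1=\alpha+m,\quad N_2=\beta+M-m,\quad T_1=\tau_1+\sum_{i\in A}(1-p_i),\quad T_2=\tau_2+\sum_{i\in\mathcal W\setminus A}(1-q_i).$$

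The positive constants $\alpha,\beta,\tau_1,\tau_2$ are found in one pass over the pixels. By (1), we have to maximize

$$F(A)=N_1/T_1+N_2/T_2\in[2,4].$$

### 3.1. From Two Ratios to One

For $r>0$ define

$$E(r,m)=rN_1+N_2/r+2\sqrt{N_1N_2},\qquad D(r,A)=rT_1+T_2/r,$$

and let $R(r,A)=E(r,|A|)/D(r,A)$.

**Proposition 4.** *For all $r>0$ we have $R(r,A)\le F(A)$, with equality at $r(A)=\sqrt{N_1/N_2}\;T_2/T_1$.*

*Proof.* Apply the Cauchy–Schwarz inequality to the vectors $(\sqrt{rT_1},\sqrt{T_2/r})$ and $(\sqrt{N_1/T_1},\sqrt{N_2/T_2})$. Their squared inner product is $E$, and they are parallel at $r=r(A)$. ∎

The numerator $E$ depends on $A$ only through its volume. The denominator is additive:

$$D(r,A)=D(r,\emptyset)+\sum_{i\in A}c_i(r),\qquad c_i(r)=r(1-p_i)-(1-q_i)/r .$$

The best set of volume $m$ at parameter $r$ is therefore a set $A_m(r)$ of $m$ pixels with the smallest costs $c_i(r)$. These are the $m$ lowest of the *lines* $x\mapsto(1-p_i)x-(1-q_i)$ at $x=r^2$.

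Following every volume through every $r$ could take quadratic time. We show that three volumes at a time are enough.

### 3.2. Tracking the Volume

We evaluate $A=\emptyset$ and $A=\mathcal W$ directly. The volumes $1,\dots,M-1$ are divided into $O(\log M)$ intervals on which $\lfloor\log_2m\rfloor$ and $\lfloor\log_2(M-m)\rfloor$ are constant.

Fix one such interval $I$, and let $n_k$ be the maximum of $N_k$ on it. Then $n_k/2\le N_k\le n_k$ throughout $I$. Define

$$V(r)=\max_{|A|\in I}R(r,A),\qquad \eta(r)=r-\frac1r,\qquad \Gamma=\frac{(n_1+n_2)^2}{8(n_1n_2)^{3/2}} .$$

Call $m\in I$ *$r$-optimal* if $R(r,A_m(r))=V(r)$. Note that $\eta$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$.

**Proposition 5** (Stability)**.** *If $m$ is $r$-optimal, $m'$ is $r'$-optimal, and $|\eta(r)-\eta(r')|\le\Gamma/14$, then $|m-m'|\le1$.*

**Proposition 6** (Range)**.** *If $|A|,|A'|\in I$, then $|\eta(r(A))-\eta(r(A'))|\le120M\Gamma$.*

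Both are proved in the supplementary materials. The same scale $\Gamma$ appears in both statements. As a result, $O(M)$ steps cover every parameter that matters, and the optimal volume moves by at most one in each step. This holds however unequal the two classes are.

**Algorithm 1** (Exact swap move)

1. Evaluate $F(\emptyset)$ and $F(\mathcal W)$.
2. For each interval $I$:
   - Choose any $A_0$ with $|A_0|\in I$. Define checkpoints $r_t$ by $\eta(r_t)=\eta(r(A_0))+t\Gamma/14$, for integers $|t|\le1680M$.
   - At the first checkpoint, sort the costs and find an $r_t$-optimal volume $\mu_t$.
   - While $r$ increases from $r_t$ to $r_{t+1}$, maintain $A_m(r)$ for $m=\mu_t-1,\mu_t,\mu_t+1$. Evaluate $F$ on every set that occurs.
   - Among those of the three volumes that lie in $I$, let $\mu_{t+1}$ be one that maximizes $R(r_{t+1},A_m(r_{t+1}))$. Continue until the last checkpoint.
3. Return the best set evaluated.

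### 3.3. Implementation

We count arithmetic operations, comparisons and square roots. If the beliefs are multiples of $1/Q$ with $Q=n^{O(1)}$, every number used has bounded algebraic degree and $O(\log n)$ bits, so the bit cost is larger by only a polylogarithmic factor.

Ties between lines are broken by symbolic perturbation [7]. The perturbation only selects among sets of equal cost, and $F$ and $R$ are always evaluated with the original beliefs.

**Theorem 7.** *Given $\alpha,\beta,\tau_1,\tau_2$, Algorithm 1 solves Problem 2 exactly in $O(L(3361M)\log^3M)$ operations. In particular, it uses $O(M^{4/3}\log^3M)$ operations.*

*Proof. Correctness.* By Proposition 5 and induction, each $\mu_t$ is $r_t$-optimal. Let $A^*$ maximize $F$. We may assume that $|A^*|$ lies in some interval $I$. Put $r^*=r(A^*)$. By Proposition 6, $r^*\in[r_t,r_{t+1}]$ for some $t$.

Every set $A$ satisfies $R(r^*,A)\le F(A)\le F(A^*)=R(r^*,A^*)$. Hence $|A^*|$ is $r^*$-optimal, and by Proposition 5 it is within one of $\mu_t$. The sweep therefore evaluates a set $A$ of volume $|A^*|$ that minimizes $D(r^*,\cdot)$ among sets of this volume. For this set,

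$$F(A)\ge R(r^*,A)\ge R(r^*,A^*)=F(A^*).$$

*Number of events.* Fix $I$ and an offset $d\in\{-1,0,1\}$. Between checkpoints, the set $A_{\mu_t+d}(r)$ changes only by an *exchange*. This occurs at a crossing with exactly $\mu_t+d-1$ pixel lines below it.

For the analysis, add a nearly vertical line at each checkpoint where $\mu_t$ changes. The line rises if $\mu_t$ increases and falls if $\mu_t$ decreases. If these lines are steep enough, each one cancels the corresponding change of $\mu_t$ in the count of lines below an exchange. All exchanges then have the same number of lines below them. At most $3360M$ lines were added, so there are at most $L(3361M)$ exchanges.

*Cost of an event.* We use the standard method for tracing a level [8]. For each maintained set, store the upper envelope of its lines and the lower envelope of the other lines. The structure of [16] supports insertions and deletions in $O(\log^2M)$ time.

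The next exchange is the next point at which the two envelopes meet. Their difference is convex, so binary search over their breakpoints finds this point in $O(\log^2M)$ time. A change of $\mu_t$ moves one extreme line from one envelope to the other. Running sums give $F$ and $R$ in constant time.

Since $L(N)\ge N-1$, each interval costs $O(L(3361M)\log^2M)$, including initialization. There are $O(\log M)$ intervals. The best set is recovered by repeating the sweep up to the event at which it appeared. ∎

Because the arrangement consists of straight lines, the bound of [15] improves the running time to $O(M^{4/3-\varepsilon'})$ for some $\varepsilon'>0$. The conjecture of [10] would make it $M^{1+o(1)}$.

## 4. Results for Three Classes

### 4.1. Swap Moves Can Stop Early

Local search did well in the experiments of [14], which suggested that the objective might have a simple landscape. This fails in the worst case, even when every swap move is exact and includes all pixels of its two classes.

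**Proposition 8.** *For every $K\ge3$ and $\varepsilon>0$ there are beliefs and a labeling $y$ with the following properties.*

1. *The labeling $y$ is reached from the MAP labeling by $K-2$ optimal swap moves.*
2. *No swap move improves $y$, but a three-class move does.*
3. *$U(y)\le 2/K+\varepsilon$, whereas $\max U\ge (K+2)/(2K)-\varepsilon$.*

The proof is in the supplementary materials. A rare class first takes many faint pixels from the background, and its union becomes so large that a good pixel is worth almost nothing to it. To recover, it must return the faint pixels to one class and take the good pixel from another in the same move.

### 4.2. A Quadratic Barrier

SETH [12] asserts that for every $\gamma>0$ there is a clause width $\kappa$ for which $\kappa$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\gamma)\nu})$.

**Theorem 9.** *There is an absolute constant $c$ such that the following holds for every $0<\delta<1$. Suppose that Problem 1 with $K=3$ can be solved exactly in time $O(n^{2-\delta})$ whenever the beliefs are multiples of $1/Q$ for an integer $Q\le n^c$. Then, for every $\kappa$, $\kappa$-SAT can be solved in time $O(2^{(1-\delta/4)\nu})$, and SETH is false.*

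With two classes, fixing the volumes fixes how many pixels go each way. With three, pixels can *circulate* from class 1 to 2, from 2 to 3, and from 3 to 1, without changing any volume. This gives the objective a second convex direction, which the next result isolates.

**Proposition 10** (Embedding)**.** *Let $\ell_i,x_i$ for $i=1,\dots,2h$, and $\rho$, be real numbers of absolute value at most $Z$, where $Z\ge1$. For $w\in\{-1,1\}^{2h}$ put*

$$H(w)=\sum_i w_i\ell_i+2\Big(\sum_i w_ix_i\Big)^2+6\rho^2\Big(\sum_i w_i\Big)^2. \tag{2}$$

*There is a three-class instance with $n=6h$ pixels in which every optimal labeling yields a $w$ with $H(w)\ge\max H-\frac12$. Its beliefs are multiples of $1/Q$ with $Q=(nZ)^{O(1)}$. It can be computed in time $n\log^{O(1)}(nZ)$ from $O(\log(nZ))$-bit approximations of the data.*

To prove Theorem 9, we store the two halves of a truth assignment in two integers $a$ and $b$. Each clause becomes a condition on one integer combination of $a$ and $b$, and the two squares in (2) force all these combinations to be consistent. Both proofs are given in the supplementary materials.

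## 5. Discussions

**Exact moves in practice.** Theorem 7 removes both the rounding step and the quadratic growth from the swap move of [14]. We have not implemented the algorithm, and its constants are not tuned, so we make no claim about measured running times.

**Scope of the negative results.** Proposition 8 and Theorem 9 are worst-case statements and are consistent with the success of greedy search on benchmarks. The instances of Theorem 9 have inverse-polynomial gaps. The theorem says nothing against fast algorithms for a fixed tolerance.

**Remaining exponents.** We do not know whether a swap move can be computed in near-linear time without progress on $L$. We also do not know whether three classes can be solved in time $n^{2+o(1)}$.

## 6. Conclusion

For the ratio-of-expectations IoU objective, the best move on two classes can be found exactly in subquadratic time. Under SETH, the best move on three classes cannot, although such moves escape poor labelings at which every swap fails.

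## Supplementary Materials

### A. Proof of Proposition 5

Let $g(m)=2\sqrt{N_1N_2}$, regarded as a function of real $m$, and let $\delta_j=g(j)-g(j-1)$. Between the endpoints of $I$,

$$-g''=\frac{(N_1+N_2)^2}{2(N_1N_2)^{3/2}}\ge\Gamma .$$

Thus $\delta_j-\delta_{j+1}\ge\Gamma$ whenever $j-1,j+1\in I$.

Let $c_{(j)}(r)$ be the $j$-th smallest cost, and put

$$\zeta_j(r)=V(r)\,c_{(j)}(r)-\eta(r).$$

This is nondecreasing in $j$. On $I$, the function $m\mapsto E(r,m)-V(r)D(r,A_m(r))$ is at most zero, and it vanishes at the $r$-optimal volumes. Its increment from $j-1$ to $j$ is $\delta_j-\zeta_j(r)$.

Suppose that $m'\ge m+2$; the other case is symmetric. Optimality of $m$ and $m'$ gives

$$\delta_{m+1}\le\zeta_{m+1}(r)\le\zeta_{m'}(r),\qquad \delta_{m'}\ge\zeta_{m'}(r').$$

Therefore

$$\Gamma\le\delta_{m+1}-\delta_{m'}\le\zeta_{m'}(r)-\zeta_{m'}(r'). \tag{3}$$

We now bound the rate of change of $\zeta_j$ with respect to $u=\log r$. All functions involved are locally Lipschitz, and derivatives are taken almost everywhere.

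For a fixed set, $\log E$ and $\log D$ are 1-Lipschitz in $u$. Hence $\log V$ is 2-Lipschitz. Since $V\le4$, we get $|dV/du|\le8$. Both $|c_i|$ and $|dc_i/du|$ are at most $r+1/r=d\eta/du$, and the order statistics $c_{(j)}$ inherit these bounds. Consequently

$$|d\zeta_j/du|\le(8+4+1)\,d\eta/du .$$

The right side of (3) is thus at most $13|\eta(r)-\eta(r')|\le13\Gamma/14$, a contradiction. ∎

### B. Proof of Proposition 6

Let $\sigma=\sqrt{n_2/n_1}$. By (1),

$$r(A)=\sqrt{\frac{N_2}{N_1}}\cdot\frac{T_2/N_2}{T_1/N_1}\in[\sigma/3,\,3\sigma],$$

because the first factor is within a factor $\sqrt2$ of $\sigma$ and the second lies in $[1/2,2]$. The same holds for $r(A')$. On this range,

$$\frac{d\eta}{d\log r}=r+\frac1r\le\frac{3(n_1+n_2)}{\sqrt{n_1n_2}} .$$

Passing from $A$ to $A'$ changes each $N_k$ and each $T_k$ by at most $M$. For both sets, $N_k\ge n_k/2$ and $T_k\ge n_k/4$. Hence

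$$|\log r(A)-\log r(A')|\le\sum_{k=1,2}\Big(\frac12\cdot\frac{2M}{n_k}+\frac{4M}{n_k}\Big)=\frac{5M(n_1+n_2)}{n_1n_2}.$$

The product of the last two bounds is $120M\Gamma$. ∎

### C. Proof of Proposition 8

Fix $\theta<1/2$ close to $1/2$. Choose integers $c$, then $h$, then $b$, each sufficiently large. The instance has:

- $b$ pixels certain to be class 1, and $c$ pixels certain to be class 2;
- for each $k\ge3$, one pixel $i_k$ with belief $\theta$ in class $k$ and $1-\theta$ in class 2;
- for each $k\ge3$, a set $\mathcal H_k$ of $h$ *faint* pixels with belief $h^{-2}$ in class $k$ and $1-h^{-2}$ in class 1.

The labeling $y$ gives the certain pixels their classes, gives every $i_k$ to class 2, and gives $\mathcal H_k$ to class $k$.

Adding a pixel of belief $p$ to a class changes $(S,T)$ to $(S+p,\,T+1-p)$. This raises the score if $p>1/2$, and lowers a positive score if $p=0$. The following facts are then immediate.

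(a) The set that $y$ gives to class 2 uniquely maximizes its score, which exceeds $1/2$. Every other set loses at least some $\xi>0$ that is independent of $h$ and $b$.

(b) Among sets not containing $i_k$, the score of class $k$ is uniquely maximized by $\mathcal H_k$, where it is at most $h^{-2}$. Every other such set loses at least some $\xi'>0$ that is independent of $b$.

(c) Class 1 scores at least $1-Kh/b$ whenever it holds its certain pixels and otherwise only faint ones. We take $b$ so large that $Kh/b<\min(\xi,\xi')$.

*Reaching $y$.* The MAP labeling differs from $y$ only in giving all faint pixels to class 1. By (b) and (c), the optimal swap between classes 1 and $k$ transfers exactly $\mathcal H_k$. Doing this for $k=3,\dots,K$ gives $y$.

*No swap improves $y$.* For a pair that includes class 1, this follows from (a), (b) and (c). For two classes $k,k'\ge3$, it follows from (b).

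An improving swap between classes 2 and $k$ must give $i_k$ to class $k$, so class 2 loses at least $\xi$. Note that $S_k\le P_k\le1$ and $T_k\ge m_k$. If class $k$ keeps at least $h/2$ faint pixels, its score is at most $2/h<\xi$, and the swap does not improve. Otherwise class 2 receives more than $h/2$ faint pixels and scores at most $2(c+K)/h$. Class $k$ never scores more than its largest belief $\theta$. The two scores then sum to less than $1/2$, which is less than class 2 had alone.

*Values.* By (b), $U(y)\le2/K+h^{-2}$. Now give every $i_k$ to class $k$ and all faint pixels to class 1. The scores become at least $1-Kh/b$ for class 1, at least $c/(c+K)$ for class 2, and $\theta/(1+1/h)$ for each other class. Their mean tends to $(K+2)/(2K)$ under our choice of parameters.

Making this change for a single $k$ is a move on classes $1,2,k$. It gains almost $\theta$ in class $k$ and loses $O(K/c+Kh/b)$ in the other two, so it improves $y$. ∎

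### D. Proof of Proposition 10

Class indices are taken modulo 3. Use three groups $\mathcal E_1,\mathcal E_2,\mathcal E_3$ of $2h$ pixels each. The group $\mathcal E_1$ carries the given data. Put $x_i=\rho$ on $\mathcal E_2$ and $x_i=-\rho$ on $\mathcal E_3$, with $\ell_i=0$ on both. A pixel $i\in\mathcal E_k$ has beliefs

$$p_i(k)=\tfrac25+\epsilon x_i+\epsilon^2e_i,\qquad p_i(k+1)=\tfrac25+\epsilon x_i-\epsilon^2e_i,\qquad p_i(k+2)=\tfrac15-2\epsilon x_i .$$

The numbers $e_i$ are chosen below. The notation $O^*$ hides factors $(nZ)^{O(1)}$.

*Optimal labelings are balanced.* At $\epsilon=0$ we have $P_k=2h$. A class of volume $m$ then scores at most $2m/(10h+3m)$, with equality exactly when all its pixels have belief $2/5$ in it. This bound is strictly concave in $m$, and the volumes sum to $6h$.

The optimal labelings at $\epsilon=0$ are therefore exactly the *balanced* ones: each pixel of $\mathcal E_k$ has label $k$ or $k+1$, and all volumes equal $2h$. Each score is a fraction with denominator at most $5n$, so every other labeling loses at least $(5n)^{-6}$ in the sum of scores. The perturbation changes scores by $O^*(\epsilon)$. Optimal labelings thus remain balanced for a sufficiently small inverse-polynomial $\epsilon$.

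*The objective on balanced labelings.* For $i\in\mathcal E_k$, put $w_i=1$ if its label is $k$, and $w_i=-1$ if its label is $k+1$. Balance means that $\sum_{i\in\mathcal E_k}w_i$ has the same value $u$ in all three groups. Every sign vector on $\mathcal E_1$ extends to a balanced labeling. Let

$$s_k=\sum_{i\in\mathcal E_k}w_ix_i,\qquad f_k=\sum_{i\in\mathcal E_k}w_ie_i,\qquad \bar S_k=\tfrac12\sum_{i\in\mathcal E_k\cup\mathcal E_{k-1}}p_i(k).$$

Then $S_k=\bar S_k+\Delta_k$, where

$$\Delta_k=\tfrac\epsilon2(s_k-s_{k-1})+\tfrac{\epsilon^2}2(f_k+f_{k-1}).$$

The numbers $N_k$ and $\bar T_k=N_k-\bar S_k$ are the same for all balanced labelings. At $\epsilon=0$ they equal $4h$ and $T^\circ=16h/5$. Write

$$N_k/\bar T_k^2=\gamma\big(1+\epsilon\omega_k+O^*(\epsilon^2)\big),\qquad \gamma=4h/(T^\circ)^2 .$$

The coefficient $\omega_k$ is a linear function of the $x_i$, has size $O(Z)$, and does not depend on the $e_i$.

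Expand $N_k/(\bar T_k-\Delta_k)$ to second order in $\Delta_k$ and sum over $k$. The terms of order $\epsilon$ cancel because $\sum_k(s_k-s_{k-1})=0$. This leaves

$$\sum_k\frac{N_k}{T_k}=\text{const}+\gamma\epsilon^2\sum_k\Big[f_k+\frac{\omega_k-\omega_{k+1}}2s_k+\frac{(s_k-s_{k-1})^2}{4T^\circ}\Big]+O^*(\epsilon^3),$$

where the constant does not depend on the labeling. For $i\in\mathcal E_k$ choose

$$e_i=\frac{\ell_i}{4T^\circ}-\frac{\omega_k-\omega_{k+1}}2\,x_i .$$

Since $s_2=\rho u$ and $s_3=-\rho u$, we have $\sum_k(s_k-s_{k-1})^2=2s_1^2+6\rho^2u^2$. Hence

$$\sum_k\frac{N_k}{T_k}=\text{const}+\frac{\gamma\epsilon^2}{4T^\circ}\big(H(w)+O^*(\epsilon)\big),$$

with $w$ restricted to $\mathcal E_1$.

Take $\epsilon=(nZ)^{-c_1}$, with an absolute constant $c_1$ large enough that the error inside the parentheses is below $1/8$. Finally, round the beliefs to multiples of $1/Q$ while keeping each pixel's sum equal to one. This changes every score by $O^*(1/Q)$. For a sufficiently large $Q=(nZ)^{O(1)}$, optimal labelings remain balanced and the total error stays below $1/4$. An optimal labeling therefore has $H(w)\ge\max H-1/2$. ∎

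### E. Proof of Theorem 9

Fix $\kappa$, and put $d=\lceil4\kappa/\delta\rceil$. After adding fewer than $2d$ variables, split the $\nu$ variables into $d$ left blocks and $d$ right blocks, each of size $s=\nu/(2d)$. By Bertrand's postulate, we can assign distinct primes $\pi_j\in(2^s,2^{s+2d}]$ to the blocks. Let $\pi$ be the largest of them.

*Assignments as pairs of integers.* A pair of integers $(a,b)$ defines a truth assignment. A left block $j$ receives the last $s$ bits of $a\bmod\pi_j$, and a right block $j$ receives the last $s$ bits of $b\bmod\pi_j$. By the Chinese remainder theorem, every assignment arises from a pair with $0\le a,b<\pi^d$.

For each set $f$ of $\kappa$ blocks, let $A_f$ be the product of the primes of its right blocks, and let $B_f$ be the product of the primes of its left blocks. Empty products equal one. Since $A_f$ and $B_f$ are coprime, the integer

$$t=A_fa+B_fb$$

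determines $a\bmod B_f$ and $b\bmod A_f$, through $a\equiv A_f^{-1}t\pmod{B_f}$ and $b\equiv B_f^{-1}t\pmod{A_f}$. These formulas decode any integer $t$ into an assignment of the blocks in $f$. Let $\mathcal D_f$ be the set of integers whose decoding satisfies all clauses contained in these blocks.

Add two further indices $f=0,1$, with $(A_0,B_0)=(0,1)$, $(A_1,B_1)=(1,1)$ and $\mathcal D_0=\mathcal D_1=\mathbb Z$. Call the full index set $\mathcal F$. Its size depends only on $\kappa$ and $d$.

Every clause lies in some set of $\kappa$ blocks. So the formula is satisfiable if and only if there are integers $a,b$ with

$$A_fa+B_fb\in\mathcal D_f\quad\text{for all }f\in\mathcal F. \tag{4}$$

In that case $a$ and $b$ can be chosen so that all these combinations lie in $[-J,J]$, where $J=2\pi^{d+\kappa}$.

*Consistency as a distance.* Give $\mathbb R^{\mathcal F}$ the inner product $\langle t,t'\rangle=\sum_ft_ft'_f/B_f$. Let $\Pi$ be the plane spanned by $\mathbf A=(A_f)$ and $\mathbf B=(B_f)$, and put $C=3\pi^{2\kappa}$. For an integer vector $t$, define

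$$\Phi(t)=C\operatorname{dist}(t,\Pi)^2+\big|\{f:t_f\notin\mathcal D_f\}\big|.$$

If $t\in\Pi$, then $t=a\mathbf A+b\mathbf B$ with the integers $a=t_1-t_0$ and $b=t_0$.

If $t\notin\Pi$, then for some $f\ne0,1$ the functional $t_f-A_f(t_1-t_0)-B_ft_0$ takes a nonzero integer value at $t$. This functional vanishes on $\Pi$, and its squared norm is $B_f+A_f^2+(A_f-B_f)^2\le C$. Hence $C\operatorname{dist}(t,\Pi)^2\ge1$.

By (4), the minimum of $\Phi$ over integer vectors in $[-J,J]^{\mathcal F}$ is zero if the formula is satisfiable, and at least one otherwise.

*Writing $\Phi$ in the form (2).* Let $\mathbf A^\perp$ be the component of $\mathbf A$ orthogonal to $\mathbf B$. For each $f$, create $2J$ indices $(f,j)$ with $-J<j\le J$. Define

$$\Psi_f(j)=\frac{Cj^2}{B_f}+\mathbf 1_{\{j\notin\mathcal D_f\}},\qquad \ell_{(f,j)}=-\frac{\Psi_f(j)-\Psi_f(j-1)}2,$$

$$x_{(f,j)}=\sqrt{\frac C8}\,\frac{A^\perp_f}{B_f\|\mathbf A^\perp\|},\qquad \rho=\frac{\sqrt{C/24}}{\|\mathbf B\|}.$$

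For a sign vector $w$, put $t_f=\frac12\sum_jw_{(f,j)}$. This ranges over all integers in $[-J,J]$. Since $\langle t,\mathbf B\rangle=\sum_ft_f$, the two squares in (2) sum to

$$C\,\frac{\langle t,\mathbf A^\perp\rangle^2}{\|\mathbf A^\perp\|^2}+C\,\frac{\langle t,\mathbf B\rangle^2}{\|\mathbf B\|^2}=C\|t\|^2-C\operatorname{dist}(t,\Pi)^2 . \tag{5}$$

The second differences of $\Psi_f$ are at least $2C/B_f-2\ge0$, so $\ell_{(f,j)}$ is nonincreasing in $j$. For given $t_f$, the linear term is therefore largest when $w_{(f,j)}=1$ exactly for $j\le t_f$. The sum telescopes, and the largest value of the whole linear term for given $t$ is

$$H_0-\sum_f\Psi_f(t_f),\qquad\text{where } H_0=\tfrac12\sum_f\big(\Psi_f(-J)+\Psi_f(J)\big).$$

Adding (5) cancels $C\|t\|^2$, so $\max H=H_0-\min\Phi$.

Apply Proposition 10 with $h=J|\mathcal F|$. An optimal labeling yields a vector $w$, and the formula is satisfiable if and only if $H(w)\ge H_0-\frac12$. The value $H(w)$ is rational by (5), so this test can be done exactly.

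*Size.* All data are $O(n^3)$ in absolute value, so $Q\le n^c$ for an absolute constant $c$. The number of pixels is

$$n=6J|\mathcal F|=O\big(2^{(\nu/2)(1+\kappa/d)}\big),$$

and the reduction takes time $n\,\nu^{O(1)}$. Since $\kappa/d\le\delta/4$, the assumed algorithm decides the formula in time

$$O\big(2^{\nu(1+\delta/4)(1-\delta/2)}\big)=O\big(2^{(1-\delta/4)\nu}\big).\qquad∎$$
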